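\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\argmin}{\mathop{\rm arg~min}\limits}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\title{Sharp rates for graphon approximation of normal sparse optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse control for a large linear network can be designed on a graphon model and then applied to the network itself.
Ikeda and Nagahara proved that the resulting loss of optimality tends to zero as the network approaches the model.
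This paper studies the exact order of that loss when the graphon problem is normal, meaning that no switching function is identically $1$ or $-1$.
Normality holds for every target if and only if the input profiles are orthogonal to the kernel of the graphon operator.
We obtain two results for normal problems.
(i) The worst loss over networks within a small distance $\varepsilon$ of the model is either zero or of exact order $\varepsilon^\gamma$, where $\gamma$ is $2$ or a rational number in $(1,3/2]$.
For bounded data, the distance is the cut norm plus the $L^1$ error of the data.
A finite test decides whether $\gamma=2$, and every single-input problem passes it.
With several inputs, each of the exponents $3/2,4/3,6/5,8/7,\dots$ occurs.
(ii) For bounded data and an $n$-node network sampled from a merely measurable graphon, the expected loss is $O(n^{-\gamma/2})$. When the test is passed this is $O(1/n)$, which cannot be improved in general.
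\end{abstract}

\section{Introduction}

The actuators of a large network are costly to operate, and its individual links are rarely known.
A practical controller should therefore stay switched off for much of the time, and it should be computable from a coarse model.
To rely on such a controller, one needs to know how much performance the coarse model gives away.

\emph{Sparse optimal control} deals with the first requirement by penalizing the $L^0$ norm, the total time during which the inputs are active.
For finite-dimensional systems satisfying a normality condition, this penalty can be replaced by the convex $L^1$ norm~\cite{NQN16}, which leads to classical minimum-fuel control~\cite{AF66}.
\emph{Graphons}~\cite{Lov12} deal with the second requirement, and Gao and Caines~\cite{GC20} used them to control linear networks with quadratic costs.

Ikeda and Nagahara~\cite{IN25} joined the two approaches.
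They proved that $L^1$ optimal controls of a graphon system are sparse optimal under an approximate controllability assumption~\cite[Theorem 3]{IN25}.
They also proved that a sparse optimal control of the graphon system is asymptotically optimal for networks converging in the cut norm~\cite[Theorem 5]{IN25}.
The latter theorem states no rate.
Its proof bounds the loss by a multiple of $\delta^{1/2}$ plus the $L^2$ errors of the data, where $\delta$ is the cut-norm error.
More recently, Ikeda and Kashima~\cite{IK26} obtained H\"older continuity in the cut distance for the optimal value of a related actuator placement problem.

The closest quantitative results come from the stability theory of bang-bang controls~\cite{Fel03,ASS16,PSV19,DV25}; see~\cite{TW17} for a problem with an $L^1$ cost.
If the switching function has zeros of order at most $\kappa$, the cost grows at least like the power $\kappa+1$ of the $L^1$ distance from the optimal control.
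Combined with the estimates of~\cite{IN25}, this argument bounds the loss caused by the graph by $O(\delta^{(1+1/\kappa)/2})$.
That bound is at best linear in $\delta$, it deteriorates with $\kappa$, and it comes with no lower bound.

This paper replaces~\cite[Theorem 5]{IN25} by matching upper and lower bounds for normal problems, a class that contains every graphon system covered by~\cite[Theorem 3]{IN25}.
We introduce an integer $\nu\le\kappa$, defined by finitely many linear relations with sign constraints.
The main result, Theorem~\ref{thm:main}, shows that the worst loss at a small distance $\varepsilon$, unless it vanishes, has exact order $\varepsilon^\gamma$ for a rational $\gamma$ with
\[
1+\frac1\nu\le\gamma\le1+\frac1{\min\{\nu,3\}}.
\]
For bounded data, the cut norm enters the distance without a square root.
Thus the loss caused by the graph is $O(\delta^2)$ whenever $\nu=1$, and we show that this includes all normal single-input problems, however large $\kappa$ is.
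We also bound the time during which the two optimal controls differ, and we treat sampled networks with bounded data without any smoothness of the graphon.
For the threshold graphs studied numerically in~\cite{IN25}, the bound on the loss improves from $O(n^{-1/2})$ to $O(n^{-2})$.

Section~\ref{sec:math} collects notation and three known facts.
Section~\ref{sec:system} studies the growth of the cost around the optimal control, and Section~\ref{sec:approx} derives the approximation rates.
Section~\ref{sec:example} contains an application and the examples that establish sharpness.
Section~\ref{sec:conclusion} lists what remains open.

\section{Mathematical preliminaries}\label{sec:math}

The $L^p$ norm is written $\|\cdot\|_p$, and $(\cdot,\cdot)$ is the inner product of the real space $L^2_{[0,1]}$.
For $g,v:[0,T]\to\mathbb{R}^m$ we put $\langle g,v\rangle=\sum_j\int_0^Tg_jv_j\,dt$ and $\|v\|_1=\sum_j\|v_j\|_1$, and $\|v\|_0$ is the sum of the Lebesgue measures of the sets $\{v_j\ne0\}$.
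The norm $\|g\|_{C^k}$ is the largest absolute value of a derivative of order at most $k$ of a component of $g$.
The $\ell^1$ norm of a vector $\xi$ is $|\xi|$.
The indicator of a set $\Omega$ is $\one_\Omega$, and $\one=\one_{[0,1]}$.

A \emph{graphon} is a symmetric measurable function $W:[0,1]^2\to[0,1]$.
For a bounded kernel $U$, define
\[
(T_Ux)(\zeta)=\int_0^1U(\zeta,\zeta')x(\zeta')\,d\zeta',\qquad
\|U\|_\square=\sup_{\Omega,\Omega'\subset[0,1]}\Big|\int_{\Omega\times\Omega'}U\Big|.
\]
We use the following facts.
\begin{enumerate}
\item[(F1)] For a graphon $W$, the operator $T_W$ is compact and self-adjoint on $L^2_{[0,1]}$ and has norm at most one on every $L^p_{[0,1]}$. For a bounded symmetric kernel $U$ and real $x$, we have $\|T_Ux\|_1\le4\|U\|_\square\|x\|_\infty$~\cite[Lemma 8.11]{Lov12}.
\item[(F2)] Let $a_i$ be distinct real numbers, and let $\pi_i$ be real polynomials of degree less than $n_i$, not all zero. Then the finite sum $\sum_i\pi_i(t)e^{a_it}$ has fewer than $\sum_in_i$ real zeros, counted with multiplicity~\cite[Part V, Problem 75]{PS76}.
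\item[(F3)] Let $\Gamma:(0,s_0)\to(0,\infty)$ be globally subanalytic. This means that its graph is described by a first-order formula involving polynomials and restrictions of real analytic functions to compact boxes. Then $s^{-\gamma}\Gamma(s)$ has a finite positive limit as $s\to0$ for some rational $\gamma$~\cite{vdD86,vdDM96}.
\end{enumerate}

\section{Sparse optimal control for graphon systems}\label{sec:system}

\subsection{Problem formulation}

Fix $T>0$, $\lambda>0$, and the number $m$ of inputs.
A \emph{system} $\Sigma$ consists of a graphon $W$ and \emph{data} $b_1,\dots,b_m,x_0,x_f\in L^2_{[0,1]}$, which we also list as $f_1,\dots,f_{m+2}$.
With $A=T_W$, its dynamics are
\[
\dot x(t)=Ax(t)+\sum_{j=1}^mb_ju_j(t),\qquad x(0)=x_0.
\]
The set $\U$ of admissible controls consists of the measurable functions $u:[0,T]\to[-1,1]^m$.
A control is \emph{ternary} if its values lie in $\{0,\pm1\}^m$ almost everywhere.
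Define
\[
\phi_j(t)=e^{A(T-t)}b_j,\qquad Lu=\sum_j\int_0^T\phi_ju_j\,dt,\qquad r(u)=e^{AT}x_0+Lu-x_f,
\]
so that $r(u)=x(T)-x_f$.
The \emph{switching functions} of $u$ are $\theta^u_j(t)=2\lambda(r(u),\phi_j(t))$, and they are real analytic on $\mathbb{R}$.
The following two problems are those of~\cite{IN25}.

\begin{problem}[sparse optimal control]\label{prob:L0}
Minimize $J_0(u)=\|u\|_0+\lambda\|r(u)\|_2^2$ over $\U$.
\end{problem}

\begin{problem}[$L^1$ optimal control]\label{prob:L1}
Minimize $J_1(u)=\|u\|_1+\lambda\|r(u)\|_2^2$ over $\U$.
\end{problem}

The letters $c$ and $C$ denote positive constants that may change from line to line.
They may depend on $\Sigma$, $T$, $\lambda$, and the parameters $p,R$ introduced later.
They never depend on the control or on the network that is compared with $\Sigma$.

\subsection{Analysis on $L^1$ optimal control}

For $\bar u,u\in\U$ and $v=u-\bar u$, expanding the square gives
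\begin{equation}\label{eq:G}
G(u):=J_1(u)-J_1(\bar u)=H(u)+\lambda\|Lv\|_2^2,\qquad
H(u):=\|u\|_1-\|\bar u\|_1+\langle\theta^{\bar u},v\rangle.
\end{equation}
The first lemma is a standard relaxation argument, included for completeness.

\begin{lemma}\label{lem:relax}
The cost $J_1$ attains its minimum $V$, and $\inf J_0=V$.
The minimizers of $J_0$ are exactly the ternary minimizers of $J_1$.
A control $\bar u$ minimizes $J_1$ if and only if
\begin{equation}\label{eq:min}
\bar u_j(t)\in\argmin_{|a|\le1}\big\{|a|+\theta^{\bar u}_j(t)a\big\}\quad\text{a.e., for every }j.
\end{equation}
All minimizers of $J_1$ have the same residual $r(\bar u)$.
\end{lemma}

\begin{IEEEproof}
The set $\U$ is weakly compact in $L^2$, and $J_1$ is convex and continuous, so the minimum is attained.
We have $J_1\le J_0$, with equality exactly at ternary controls.
Given $u\in\U$, divide $[0,T]$ into $N$ equal intervals.
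Choose a ternary $u^N$ such that, on each interval, the positive and negative parts of $u_j^N$ have the same integrals as those of $u_j$.
Then $\|u^N\|_0=\|u\|_1$, and $Lu^N\to Lu$ by uniform continuity of the $\phi_j$.
Hence $J_0(u^N)\to J_1(u)$, which proves the statements on $J_0$.

Condition~\eqref{eq:min} says that $H\ge0$ on $\U$, so it is sufficient by~\eqref{eq:G}.
If $\bar u$ is a minimizer, convexity gives $0\le G(\bar u+sv)\le sH(u)+s^2\lambda\|Lv\|_2^2$ for $s\in(0,1]$, whence $H(u)\ge0$.
Finally, $G(u)=0$ then forces $Lv=0$.
\end{IEEEproof}

From now on $\bar u$ minimizes $J_1$, and we write $\bar r=r(\bar u)$, $\theta=\theta^{\bar u}$, and $v=u-\bar u$.
Note that $0\le H\le G\le C$ on $\U$.

\begin{assumption}[normality]\label{ass:normal}
No $\theta_j$ is identically $1$ or identically $-1$.
\end{assumption}

Under this assumption, $|\theta_j|=1$ at only finitely many points of $[0,T]$.
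By Lemma~\ref{lem:relax}, Problems~\ref{prob:L0} and~\ref{prob:L1} then have the same unique solution
\begin{equation}\label{eq:ubar}
\bar u_j=-\sgn(\theta_j)\one_{\{|\theta_j|>1\}}.
\end{equation}
The assumption can often be checked without solving either problem.

\begin{proposition}\label{prop:normal}
For given $W$ and $b_1,\dots,b_m$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every $b_j$ is orthogonal to $\ker A$.
\item[(b)] Assumption~\ref{ass:normal} holds for all $x_0,x_f$.
\item[(c)] For all $x_0,x_f$, every solution to Problem~\ref{prob:L1} solves Problem~\ref{prob:L0}.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Assume (a), and let $\theta_j$ be constant.
Then $(\bar r,A^kb_j)=0$ for $k\ge1$, so $(\bar r,b_j)=(\bar r,(I-A^2)^Nb_j)$ for every $N$.
The right side tends to zero by the spectral theorem.
Thus $\theta_j\equiv0$, which proves (b).
We have already seen that (b) implies (c).

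If (a) fails, take $j$ and $y\in\ker A$ with $2\lambda(y,b_j)=-1$.
Choose a constant control $u$ with $u_i\in\argmin_{|a|\le1}\{|a|+2\lambda(y,b_i)a\}$ for all $i$ and $u_j=1/2$.
For $x_0=0$ and $x_f=Lu-y$, this control satisfies~\eqref{eq:min} and is not ternary.
Hence (c) fails.
\end{IEEEproof}

\begin{rmk}
By~\cite[Proposition 1]{IN25}, the controllability assumption of that paper requires $\ker A=\{0\}$, simple eigenvalues, and that no eigenvector be orthogonal to any $b_j$.
The first requirement alone already implies (a).
\end{rmk}

\subsection{Analysis on the growth of the cost}\label{subsec:growth}

Assumption~\ref{ass:normal} is in force throughout this subsection.
A \emph{contact} is a pair $z=(j_z,\tau_z)$ with $\tau_z\in[0,T]$ and $|\theta_{j_z}(\tau_z)|=1$.
Its \emph{order} $k_z$ is the multiplicity of $\tau_z$ as a zero of $\sigma_z=\theta_{j_z}-\theta_{j_z}(\tau_z)$.
Let $\kappa$ be the largest order, with $\kappa=1$ if there are no contacts.
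Let $\chi_z$ be the sign of $\sigma_z$ just to the right of $\tau_z$, or just to the left if $\tau_z=T$.
We call $z$ a \emph{crossing} if $0<\tau_z<T$ and $k_z$ is odd.
These are the contacts at which $\sigma_z$ changes sign within $[0,T]$.

An inexpensive change of $\bar u$ must be concentrated near the contacts.
We describe it by its mass at every contact and its first moment at every crossing.
Related generalized directions are used for second-order optimality conditions in~\cite{CW18,WW24}.

\begin{definition}\label{def:index}
A \emph{variation} $\xi$ has a real coordinate $\alpha_z$ of \emph{degree} $k_z$ for each contact, and a real coordinate $\beta_z$ of \emph{degree} $(k_z-1)/2$ for each crossing.
We put $\beta_z=0$ at the other contacts.
Let $\K$ be the cone of variations with $\chi_z\beta_z\ge0$ at the crossings and $\chi_z\alpha_z\ge0$ at the other contacts.
For $g=(g_1,\dots,g_m)$ with scalar or vector-valued components, set
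\[
\xi[g]=\sum_z\big(\alpha_zg_{j_z}(\tau_z)+\beta_z\dot g_{j_z}(\tau_z)\big).
\]
For $\xi\ne0$, let $\deg\xi$ be the least degree of a nonzero coordinate.
A variation $\xi\in\K\setminus\{0\}$ is \emph{null} if
\begin{equation}\label{eq:null}
\xi[\phi]=\sum_z(\alpha_zI-\beta_zA)e^{A(T-\tau_z)}b_{j_z}=0.
\end{equation}
The \emph{cancellation index} of $\Sigma$ is
\[
\nu=\max\big(\{1\}\cup\{\deg\xi:\xi\text{ is null}\}\big).
\]
\end{definition}

Clearly $1\le\nu\le\kappa$.
Once the contacts are known, $\nu$ is determined by the Gram matrix of finitely many vectors.
To identify cases with $\nu=1$, we use the symmetry of $A$ through the next lemma.

\begin{lemma}\label{lem:indep}
Fix $j$, and let $y=b_j$ or $y=\bar r$.
The vectors $A^le^{A(T-\tau_z)}y$ with $j_z=j$ and $0\le l\le k_z-2$ are linearly independent.
\end{lemma}

\begin{IEEEproof}
There are $n_0=\sum_{j_z=j}(k_z-1)$ such vectors, and we may assume $n_0\ge1$.
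Let $\Pi_\mu$ be the projection onto the eigenspace of $A$ for the eigenvalue $\mu$, and let $S=\{\mu:(\Pi_\mu\bar r,\Pi_\mu b_j)\ne0\}$.
Then
\[
\theta_j(t)=2\lambda\sum_{\mu\in S}(\Pi_\mu\bar r,\Pi_\mu b_j)e^{\mu(T-t)}.
\]
The derivative $\dot\theta_j$ is not identically zero, and it has at least $n_0$ zeros counted with multiplicity.
By (F2), $S$ has more than $n_0$ elements.

A linear relation among the vectors reads $Q(A)y=0$, where $Q(\mu)=\sum_{j_z=j}\pi_z(\mu)e^{\mu(T-\tau_z)}$ and $\pi_z$ is a polynomial of degree less than $k_z-1$.
Since $\Pi_\mu y\ne0$ for $\mu\in S$, the function $Q$ vanishes on $S$.
Applying (F2) in the variable $\mu$ shows that every $\pi_z$ is zero.
\end{IEEEproof}

\begin{proposition}\label{prop:index}
Under Assumption~\ref{ass:normal}, each of the following conditions implies $\nu=1$.
\begin{enumerate}
\item[(a)] $m=1$.
\item[(b)] No two distinct contacts have the same odd order $k\ge3$.
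\item[(c)] If $Q_1,\dots,Q_m$ are real entire functions with $\sum_jQ_j(A)b_j=0$, then all $Q_j$ are zero.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Suppose that $\xi$ is null and $\deg\xi\ge2$.
Then $\alpha_z\ne0$ requires $k_z\ge2$, and $\beta_z\ne0$ requires $k_z\ge5$.
In case (a), equation~\eqref{eq:null} contradicts Lemma~\ref{lem:indep}.
In case (c), it contradicts (F2).

For (b), let $l\ge2$ be the least of the numbers $k_z$ with $\alpha_z\ne0$ and $k_z-1$ with $\beta_z\ne0$.
Apply $(-A)^l$ to~\eqref{eq:null} and take the inner product with $2\lambda\bar r$.
By the choice of $l$, this gives
\[
\sum_{k_z=l}\alpha_z\theta_{j_z}^{(l)}(\tau_z)+\sum_{k_z=l+1}\beta_z\theta_{j_z}^{(l+1)}(\tau_z)=0,
\]
and at least one term is nonzero.
If $l$ is even, each displayed derivative has the sign $\chi_z$, and the contacts in the first sum are not crossings.
All terms are then nonnegative, which is impossible.
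If $l$ is odd, the second sum vanishes.
The first sum must then have two nonzero terms, contrary to (b).
\end{IEEEproof}

The next two lemmas pass from controls to variations and back.
They are proved in Appendices~\ref{app:moment} and~\ref{app:realize}.

\begin{lemma}\label{lem:moment}
For every sufficiently small $\eta>0$ there is a constant $C_\eta$ with the following property.
Each $u\in\U$ admits $\xi\in\K$ such that
\begin{align}
&|\langle g,v\rangle-\xi[g]|\le\|g\|_{C^2}\big(\eta|\xi|+C_\eta H(u)\big)\quad\text{for all }g\in C^2,\label{eq:m1}\\
&|\xi_i|\le CH(u)^{1/(D+1)}\quad\text{for each coordinate $\xi_i$ of degree $D$},\label{eq:m2}\\
&\|v\|_1\le C|\xi|^{1/2}+C_\eta H(u),\qquad \|v\|_1\le C_\eta H(u)^{1/(\kappa+1)}.\label{eq:m3}
\end{align}
Here $C$ does not depend on $\eta$.
\end{lemma}

\begin{lemma}\label{lem:realize}
Fix $\xi\in\K\setminus\{0\}$.
For small $h>0$ there are controls $u^h=\bar u+v^h\in\U$ such that, uniformly in $g\in C^3$,
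\[
\langle g,v^h\rangle=h\xi[g]+O(h^2\|g\|_{C^3}),\qquad
Lv^h=h\xi[\phi]+O(h^2),\qquad
H(u^h)=O(h^{\deg\xi+1}).
\]
\end{lemma}

The last bound in~\eqref{eq:m3} is the usual growth estimate of bang-bang theory~\cite{PSV19,DV25}.
The point of the following theorem is that $\nu$ replaces $\kappa$ when $v$ is tested against smooth functions.

\begin{theorem}\label{thm:growth}
Under Assumption~\ref{ass:normal}, all $u\in\U$ and $g\in C^2$ satisfy
\[
|\langle g,v\rangle|\le C\|g\|_{C^2}G(u)^{1/(\nu+1)},\qquad \|v\|_1\le CG(u)^{1/(2\nu+2)}.
\]
\end{theorem}

\begin{IEEEproof}
Let $\xi^{\rm low}$ consist of the coordinates of $\xi$ of degree at most $\nu$.
By the definition of $\nu$, the continuous homogeneous function $\|\xi[\phi]\|_2+|\xi^{\rm low}|$ is positive on $\K\setminus\{0\}$.
Since $\K$ is closed and finite-dimensional, this function is at least $c|\xi|$ on $\K$.

Take $\xi$ from Lemma~\ref{lem:moment}.
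Use~\eqref{eq:m1} with $g_j=(y,\phi_j)$ for all unit vectors $y$, and use~\eqref{eq:m2} for $\xi^{\rm low}$.
We obtain
\[
c|\xi|\le\|Lv\|_2+C\eta|\xi|+CC_\eta H(u)+CH(u)^{1/(\nu+1)}.
\]
Fix $\eta$ with $C\eta\le c/2$.
By~\eqref{eq:G} and the boundedness of $G$, it follows that $|\xi|\le CG(u)^{1/(\nu+1)}$.
Substitution into~\eqref{eq:m1} and~\eqref{eq:m3} proves both claims.
\end{IEEEproof}

\section{Approximation rates for finite-dimensional networked systems}\label{sec:approx}

\subsection{Problem formulation}

A network with $n$ nodes and symmetric weights $a_{ik}\in[0,1]$ evolves by
\[
\dot{\mathrm x}_i=\frac1n\sum_{k=1}^na_{ik}\mathrm x_k+\sum_{j=1}^m\mathrm b_{j,i}u_j,
\]
and its terminal cost is $\frac\lambda n\sum_i(\mathrm x_i(T)-\mathrm x_{f,i})^2$.
Divide $[0,1]$ into equal intervals $P_1,\dots,P_n$.
As in~\cite{GC20,IN25}, we identify the network with the system whose graphon equals $a_{ik}$ on $P_i\times P_k$ and whose data are the corresponding step functions.
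The two have the same costs.
We call such a system a \emph{finite network}.

Objects belonging to a second system $\tilde\Sigma$ carry a tilde.
When $\bar u$ solves Problem~\ref{prob:L0} for $\Sigma$, its \emph{loss} on $\tilde\Sigma$ is
\[
\ell(\tilde\Sigma)=\tilde J_0(\bar u)-\inf_{\U}\tilde J_0=\tilde J_1(\bar u)-\tilde V.
\]
Let $p\in[2,\infty]$ and $1/p+1/q=1$, and suppose that $\max_a\|f_a\|_p<R<\infty$.
The choice $p=2$ is always available.
Define the distance
\[
\rho_p(\tilde\Sigma)=\|W-\tilde W\|_\square^{1/q}+\max_a\|f_a-\tilde f_a\|_q.
\]
The convergence hypothesis of~\cite[Theorem 5]{IN25} is exactly $\rho_2\to0$.

\begin{problem}\label{prob:rate}
Find the order, as $\varepsilon\to0$, of the worst loss
\[
\E(\varepsilon)=\sup\big\{\ell(\tilde\Sigma):\ \tilde\Sigma\text{ is a finite network},\ \max_a\|\tilde f_a\|_p\le R,\ \rho_p(\tilde\Sigma)<\varepsilon\big\}.
\]
\end{problem}

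\subsection{Analysis}

The costs depend on a system only through the scalar functions $K_{aa'}(t)=(f_a,e^{At}f_{a'})$.
We therefore work with
\[
d=d(\tilde\Sigma)=\max_{a,a'}\|K_{aa'}-\tilde K_{aa'}\|_{C^2[0,2T]},
\]
which does not depend on how the nodes are labeled.
Put $M=mT+2$.
The last part of the next lemma is a weighted form of the counting lemma for paths; compare~\cite[Chapter 10]{Lov12}.

\begin{lemma}\label{lem:dist}
For every system $\tilde\Sigma$, every $u\in\U$, and $i=0,1$,
\begin{equation}\label{eq:d}
|\tilde J_i(u)-J_i(u)|\le\lambda M^2d,\qquad\|\tilde\theta^u-\theta^u\|_{C^2}\le2\lambda Md.
\end{equation}
If $\max_a\|\tilde f_a\|_p\le R$, then $d\le C\rho_p(\tilde\Sigma)$, where $C$ depends only on $T$ and $R$.
\end{lemma}

\begin{IEEEproof}
Write $r(u)=\sum_a\int e^{As}f_a\,\omega_a(ds)$.
Here $\omega_j(ds)=u_j(T-s)ds$ on $[0,T]$ for $j\le m$, while $\omega_{m+1}$ and $-\omega_{m+2}$ are unit masses at $T$ and $0$.
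The total variations of these measures sum to at most $M$.
Since $A$ is self-adjoint,
\[
\|r(u)\|_2^2=\sum_{a,a'}\iint K_{aa'}(s+s')\,\omega_a(ds)\omega_{a'}(ds'),\qquad
\theta^u_j(t)=2\lambda\sum_a\int K_{aj}(s+T-t)\,\omega_a(ds).
\]
The same measures serve for $\tilde\Sigma$, so~\eqref{eq:d} follows.

Let $\Delta_k=\max_{a,a'}|(f_a,A^kf_{a'})-(\tilde f_a,\tilde A^k\tilde f_{a'})|$.
The exponential series gives
\begin{equation}\label{eq:series}
d\le\sum_{k\ge0}\frac{(2T)^k}{k!}(\Delta_k+\Delta_{k+1}+\Delta_{k+2}).
\end{equation}
Put $\delta=\|W-\tilde W\|_\square$.
On complex functions, $A-\tilde A$ has norm at most $8\delta$ from $L^\infty$ to $L^1$ by (F1), and at most $1$ from $L^1$ to $L^\infty$.
By the Riesz--Thorin theorem, its norm from $L^p$ to $L^q$ is at most $(8\delta)^{1/q}$.
Now use $A^k-\tilde A^k=\sum_{i<k}A^i(A-\tilde A)\tilde A^{k-1-i}$, H\"older's inequality, and (F1) to get
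\[
\Delta_k\le2R\max_a\|f_a-\tilde f_a\|_q+kR^2(8\delta)^{1/q}.
\]
Inserting this into~\eqref{eq:series} finishes the proof.
\end{IEEEproof}

We first give upper bounds.
They contain the three limits of~\cite[Theorem 5]{IN25}.
Part 2) balances the growth of the cost against the perturbation, as is customary in perturbation analysis~\cite{BS00}.

\begin{theorem}\label{thm:upper}
Let $\tilde\Sigma$ be any system.
\begin{enumerate}
\item We have $|\tilde V-V|\le\lambda M^2d$. A sparse optimal control of either system is within $2\lambda M^2d$ of optimal for the other.
\item Under Assumption~\ref{ass:normal}, $\ell(\tilde\Sigma)\le Cd^{1+1/\nu}$, and every minimizer $\tilde u$ of $\tilde J_0$ satisfies
\[
J_0(\tilde u)-V\le Cd^{1+1/\nu},\qquad\|\tilde u-\bar u\|_0\le Cd^{1/\min\{\kappa,2\nu\}}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part 1) is immediate from~\eqref{eq:d}.
For 2), let $w=(u+\bar u)/2$.
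Then $\lambda\|r(u)\|_2^2-\lambda\|r(\bar u)\|_2^2=\langle\theta^w,v\rangle$, and likewise for $\tilde\Sigma$.
Hence
\begin{equation}\label{eq:tilt}
\tilde J_1(\bar u)-\tilde J_1(u)=\langle\theta^w-\tilde\theta^w,v\rangle-G(u).
\end{equation}
The loss is the maximum of this expression over $u\in\U$.
By~\eqref{eq:d} and Theorem~\ref{thm:growth}, it is at most $\sup_{G\ge0}(CdG^{1/(\nu+1)}-G)\le Cd^{1+1/\nu}$.

For $u=\tilde u$, the left side of~\eqref{eq:tilt} is nonnegative, so
\[
J_0(\tilde u)-V=G(\tilde u)\le Cd\min\big\{G(\tilde u)^{1/(\nu+1)},\|v\|_1\big\}.
\]
The first term in the minimum gives $G(\tilde u)\le Cd^{1+1/\nu}$, and then $\|v\|_1\le Cd^{1/(2\nu)}$ by Theorem~\ref{thm:growth}.
The second term and~\eqref{eq:m3} give $\|v\|_1\le Cd^{1/\kappa}$.
Finally, $\|v\|_0\le\|v\|_1$ because $v$ is integer-valued.
\end{IEEEproof}

For lower bounds, we need to know which perturbations of the switching functions can be produced by finite networks.

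\begin{lemma}\label{lem:lower}
Let Assumption~\ref{ass:normal} hold.
Fix $y_1,\dots,y_m\in L^p_{[0,1]}$, and put
\begin{equation}\label{eq:g}
g_j(t)=2\lambda\big(e^{A(T-t)}\bar r,y_j\big).
\end{equation}
There is $C_g>0$ such that, for all sufficiently small $s>0$ and all $u\in\U$,
\[
\E(C_gs)\ge s\langle g,v\rangle-2G(u)-C_gs^2\|v\|_1^2.
\]
\end{lemma}

\begin{IEEEproof}
Define $L_y$ like $L$, with $y_j$ in place of $b_j$.
Keep $W$ and $x_0$, and set $\tilde b_j=b_j-sy_j$ and $\tilde x_f=x_f-sL_y\bar u$.
By (F1), $L_y\bar u\in L^p_{[0,1]}$.
Hence $\rho_p(\tilde\Sigma)<C_gs$ for a suitable $C_g$, and $\max_a\|\tilde f_a\|_p\le R$ for small $s$.
Since $\tilde r(u)=\bar r+Lv-sL_yv$, we have
\[
\ell(\tilde\Sigma)\ge\tilde J_1(\bar u)-\tilde J_1(u)=s\langle g,v\rangle-H(u)-\lambda\|Lv-sL_yv\|_2^2\ge s\langle g,v\rangle-2G(u)-C_gs^2\|v\|_1^2,
\]
after enlarging $C_g$ if necessary.

It remains to replace $\tilde\Sigma$ by finite networks.
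Average its graphon over the cells $P_i\times P_k$ and its data over the intervals $P_i$.
Averaging does not increase $L^p$ norms.
As $n\to\infty$, the averaged graphons converge in $L^1$, hence in the cut norm, and the averaged data converge in $L^q$.
These networks eventually satisfy $\rho_p<C_gs$.
Their losses tend to $\ell(\tilde\Sigma)$ by Lemma~\ref{lem:dist}, applied with $\tilde\Sigma$ as the reference system.
\end{IEEEproof}

We can now state the main result, which addresses Problem~\ref{prob:rate}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:normal} holds, $p\in[2,\infty]$, and $\max_a\|f_a\|_p<R$.
If there are no contacts, then $\E(\varepsilon)=0$ for small $\varepsilon$.
Otherwise there is a rational number $\gamma$, independent of $p$ and $R$, with
\begin{equation}\label{eq:gamma}
1+\frac1\nu\le\gamma\le1+\frac1{\min\{\nu,3\}},
\end{equation}
such that $\ell(\tilde\Sigma)\le Cd^\gamma$ for every system $\tilde\Sigma$, and
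\[
c\,\varepsilon^\gamma\le\E(\varepsilon)\le C\varepsilon^\gamma\qquad\text{for all sufficiently small }\varepsilon>0.
\]
In particular, $\gamma=2$ if and only if $\nu=1$, and $\gamma=3/2$ if and only if $\nu=2$.
In all other cases $1<\gamma\le4/3$.
\end{theorem}

\begin{IEEEproof}
If there are no contacts, Lemma~\ref{lem:moment} gives $G(u)\ge c\|v\|_1$.
The right side of~\eqref{eq:tilt} is then at most $(2\lambda Md-c)\|v\|_1$, so the loss vanishes for small $d$.

Next suppose that there is a contact $z$ and that $\nu=1$.
The upper bounds with $\gamma=2$ follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:dist}.
For the lower bound, let $v_{j_z}=\chi_z$ on an interval of length $h$ immediately to the right of $\tau_z$ (to the left if $\tau_z=T$), and let $v$ vanish otherwise.
By (P3) in Appendix~\ref{app:moment}, this change is admissible and $G(u)\le Ch^2$.
One of the functions $g=\pm\theta$, which have the form~\eqref{eq:g} with $y_j=\pm b_j$, satisfies $\langle g,v\rangle\ge h/2$ for small $h$.
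Lemma~\ref{lem:lower}, with $h$ a small multiple of $s$, gives $\E(Cs)\ge cs^2$.

For the rest of the proof let $\nu\ge2$.

\emph{Step 1: reduction to a function of one variable.}
Let $\mathcal I$ index the coordinates of degree at least $2$.
For $g$ as in~\eqref{eq:g}, the coefficients of these coordinates in $\xi[g]$ are
\[
2\lambda\big((-A)^le^{A(T-\tau_z)}\bar r,\ y_{j_z}\big),\qquad\text{with } l=0,\ k_z\ge2,\quad\text{or}\quad l=1,\ k_z\ge5.
\]
By Lemma~\ref{lem:indep}, they are linearly independent continuous functionals of $(y_1,\dots,y_m)$.
They remain independent on the dense subspace of bounded functions.
For each $i\in\mathcal I$ we can therefore choose $g^i$ of the form~\eqref{eq:g}, with bounded $y_j$, such that $\xi[g^i]=\xi_i$ for every $\xi$ supported on $\mathcal I$.
Define
\[
F(u)=\max_{i\in\mathcal I}|\langle g^i,v\rangle|,\qquad\Gamma(s)=\max_{u\in\U}\{sF(u)-G(u)\}.
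\]
The maximum is attained by weak compactness, and $\Gamma$ does not involve $p$ or $R$.

Take $\xi$ from Lemma~\ref{lem:moment}.
By~\eqref{eq:m2}, its coordinates outside $\mathcal I$ are at most $CG(u)^{1/2}$ in absolute value.
Applying~\eqref{eq:m1} to the $g^i$ gives
\[
|\xi|\le C\big(F(u)+\eta|\xi|+C_\eta G(u)+G(u)^{1/2}\big).
\]
Fix $\eta$ so small that the term $C\eta|\xi|$ is absorbed by the left side.
Then~\eqref{eq:m1} yields $|\langle g,v\rangle|\le C\|g\|_{C^2}(F(u)+G(u)^{1/2})$ for all $g\in C^2$.
Insert this into~\eqref{eq:tilt}, and use one half of $G(u)$ against each of the two terms.
This proves the first of the inequalities
\begin{equation}\label{eq:sandwich}
\ell(\tilde\Sigma)\le\tfrac12\Gamma(Cd)+Cd^2,\qquad\E(Cs)\ge2\Gamma(s/2)-Cs^2.
\end{equation}
The second holds for small $s$ by Lemma~\ref{lem:lower}, applied to the finitely many functions $\pm g^i$.

\emph{Step 2: bounds on $\Gamma$.}
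Theorem~\ref{thm:growth} gives $\Gamma(s)\le Cs^{1+1/\nu}$.
Let $\xi$ be a null variation of degree $\nu$, and put $\nu_0=\min\{\nu,3\}$.
Since $\xi$ is nonzero and supported on $\mathcal I$, Lemma~\ref{lem:realize} gives
\[
F(u^h)\ge ch,\qquad G(u^h)\le C(h^{\nu+1}+h^4)\le Ch^{\nu_0+1}.
\]
Taking $h$ to be a small multiple of $s^{1/\nu_0}$, we conclude that for small $s$
\begin{equation}\label{eq:Gamma}
cs^{1+1/\nu_0}\le\Gamma(s)\le Cs^{1+1/\nu}.
\end{equation}

\emph{Step 3: $\Gamma$ obeys a power law.}
A control $u_s$ attaining $\Gamma(s)$ minimizes $J_1-s\langle g,\cdot\rangle$ for some $g\in\{\pm g^i\}$.
By the proof of Lemma~\ref{lem:relax}, it satisfies~\eqref{eq:min} with the switching function $\vartheta=\theta^{u_s}-sg$.
Since $G(u_s)\le sF(u_s)\le Cs$, equation~\eqref{eq:G} gives $\|r(u_s)-\bar r\|_2\le C\sqrt s$.
Hence $\|\vartheta-\theta\|_{C^\kappa}\le C\sqrt s$.

Let $s\le s_0$ with $s_0$ small.
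On a fixed small interval around each contact $z$, neither $\vartheta_{j_z}$ nor its derivative of order $k_z$ vanishes.
By Rolle's theorem, $|\vartheta_{j_z}|=1$ has at most $k_z$ solutions there; the same count is used in~\cite{TW17}.
Outside these intervals there are no solutions.
Thus $u_s$ is ternary and has at most $n_1=\sum_zk_z$ switching times.

Such a control is specified by one of finitely many sequences of $n_1+1$ values in $\{0,\pm1\}^m$, together with times $0\le t_1\le\dots\le t_{n_1}\le T$.
For each sequence, $G(u)$ and $\langle g^i,v\rangle$ are restrictions of entire functions of these times.
So $\Gamma$ on $(0,s_0)$ is the largest of finitely many maxima of analytic functions over a compact simplex, and it is globally subanalytic.
By (F3), $s^{-\gamma}\Gamma(s)$ has a finite positive limit for some rational $\gamma$.
Now~\eqref{eq:Gamma} implies~\eqref{eq:gamma}.

Since $\gamma\le3/2$, the quadratic terms in~\eqref{eq:sandwich} are negligible.
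We obtain $\E(\varepsilon)\ge c\varepsilon^\gamma$ for small $\varepsilon$, and $\ell(\tilde\Sigma)\le Cd^\gamma$ for small $d$.
The latter bound extends to all $d$ by part 1) of Theorem~\ref{thm:upper}.
Lemma~\ref{lem:dist} then gives $\E(\varepsilon)\le C\varepsilon^\gamma$.
\end{IEEEproof}

\subsection{Analysis on sampled networks}

Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on $[0,1]$.
Given these points, let the weights $a_{ik}=a_{ki}$, $i<k$, be independent Bernoulli variables with means $W(\zeta_i,\zeta_k)$, and put $a_{ii}=0$.
Give node $i$ the data $f_a(\zeta_i)$.
Denote this random network by $\Sigma^{[n]}$ and its optimal value by $V^{[n]}$.
For a general graphon, the standard bound on the cut distance of the sample is only $O((\log n)^{-1/2})$~\cite[Lemma 10.16]{Lov12}.
The loss is much smaller, because it is governed by $d$.

\begin{theorem}\label{thm:sample}
Let $W$ be any graphon, and let the data be bounded.
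Then $\mathbb E|V^{[n]}-V|\le Cn^{-1/2}$.
If Assumption~\ref{ass:normal} also holds, then
\[
\mathbb E\,\ell(\Sigma^{[n]})\le Cn^{-\gamma/2},
\]
where $\gamma$ is as in Theorem~\ref{thm:main}, and we take $\gamma=2$ if there are no contacts.
In particular, the expected loss is $O(1/n)$ in each case of Proposition~\ref{prop:index}.
\end{theorem}

\begin{IEEEproof}
We use the usual second-moment estimate for subgraph counts.
Let the data be bounded by $R$.
The counterpart of $y=(f_a,A^kf_{a'})$ in $\Sigma^{[n]}$ is the average, over $\mathbf i\in\{1,\dots,n\}^{k+1}$, of
\[
Y_{\mathbf i}=f_a(\zeta_{i_0})\,a_{i_0i_1}\cdots a_{i_{k-1}i_k}\,f_{a'}(\zeta_{i_k}).
\]
If the $2k+2$ entries of $\mathbf i$ and $\mathbf i'$ are distinct, then $Y_{\mathbf i}$ and $Y_{\mathbf i'}$ are independent with mean $y$.
The other pairs form a fraction at most $2(k+1)^2/n$ of all pairs, and $|Y_{\mathbf i}-y|\le2R^2$ always.
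Summing over $a,a'$ gives
\[
\mathbb E\Delta_k^2\le8(m+2)^2R^4(k+1)^2/n.
\]
By~\eqref{eq:series} and Minkowski's inequality, $\mathbb Ed^2\le C/n$.
Since $\gamma\le2$, the claims follow from Theorems~\ref{thm:upper} and~\ref{thm:main} and Jensen's inequality.
\end{IEEEproof}

\section{Examples}\label{sec:example}

Example 1 applies the results to a system from~\cite{IN25}.
Example 2 shows that the dependence on the cut norm and the rate $1/n$ are sharp, and that normality cannot be dropped.
Example 3 realizes exponents below $2$.

\subsection{Example 1}

Consider the threshold graphs of~\cite[Section V-C]{IN25}, in which $i$ and $k$ are joined when $i+k\le n+1$.
The limit is $W=\one_{\{\zeta+\zeta'\le1\}}$.
The profiles $b_1,b_2,b_3$ are the indicators of $[0,\frac14)$, $[\frac14,\frac34)$, $[\frac34,1]$, and $x_0=0$, $x_f(\zeta)=\sqrt{1-\zeta^2}$.
In the network, the endpoints of these intervals are rounded up to multiples of $1/n$, and $x_f$ is averaged over each $P_i$.
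The two graphons differ on $O(n)$ cells and $x_f$ is monotone, so $\rho_\infty=O(1/n)$.

The operator $(Ax)(\zeta)=\int_0^{1-\zeta}x$ is injective, so the problem is normal.
We check condition (c) of Proposition~\ref{prop:index}.
For this purpose we may replace the $b_j$ by the indicators of $[0,\frac14]$, $[0,\frac34]$, $[0,1]$, which form another basis of their span.
For $\omega_k=(4k+1)\pi/2$, the function $\cos(\omega_k\zeta)$ is an eigenvector with eigenvalue $1/\omega_k$.
A relation $\sum_jQ_j(A)b_j=0$ therefore implies
\[
Q_1(1/\omega_k)\sin(\omega_k/4)+Q_2(1/\omega_k)\sin(3\omega_k/4)+Q_3(1/\omega_k)=0.
\]
The two sines depend only on $k$ modulo $4$.
Since $1/\omega_k\to0$, each residue class gives a linear relation among the entire functions $Q_j$ themselves.
For $k=0,1,2$, the pairs of sines are
\[
(\sin\tfrac\pi8,\cos\tfrac\pi8),\qquad(\cos\tfrac\pi8,-\sin\tfrac\pi8),\qquad(-\sin\tfrac\pi8,-\cos\tfrac\pi8).
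\]
Three distinct points of a circle are not collinear, so all $Q_j$ vanish and $\nu=1$.

Hence, for every $T$ and $\lambda$, the loss is $O(n^{-2})$.
The optimal values differ by $O(n^{-1})$, and the optimal controls differ on a set of measure $O(n^{-1/2})$.

\subsection{Example 2}

Let $m=1$, $W\equiv1$, $b_1=\one$, $x_0=0$, and $x_f=y\one+\psi$ with $\int_0^1\psi=0$.
Fix $\tau\in(0,T)$, put $Z(a)=\int_0^\tau e^{a(T-t)}dt$, and define $y\in\mathbb R$ by $2\lambda(Z(1)-y)=-e^{\tau-T}$.
Then $\bar u=\one_{[0,\tau]}$ and $\theta(t)=-e^{\tau-t}$.

For a second system whose data have uniformly bounded $L^2$ norms, let $\omega=1+\tilde\theta^{\bar u}(\tau)$.
Moving the switching time from $\tau$ to $\tau+h$ changes $\tilde J_0$ by $\omega h+O(h^2)$.
Taking $h$ to be a small multiple of $-\omega$ shows that $\ell(\tilde\Sigma)\ge c\omega^2$.

\emph{Bounded data.}
Let $\psi=0$ and $\tilde W\equiv1-\delta$, with the data unchanged.
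Then $\omega=\delta(T-\tau-2\lambda Z'(1)e^{T-\tau})+O(\delta^2)$, and the coefficient of $\delta$ is positive if $\tau$ is small.
So a change of the graph alone, of cut norm $\delta$, can cause a loss of exact order $\delta^2$.

\emph{Unbounded data.}
Let $p<\infty$, $0<a<1/p$, and $\psi(\zeta)=\zeta^{-a}-1/(1-a)$, so that $x_f\in L^p_{[0,1]}$.
Keep the data, and let
\[
\tilde W(\zeta,\zeta')=1-\tfrac12\big(\one_{[0,\delta]}(\zeta)+\one_{[0,\delta]}(\zeta')\big),\qquad\|W-\tilde W\|_\square=\delta.
\]
The span of $\one$ and $\one_{[0,\delta]}$ is invariant under $\tilde A$.
Solving the two-dimensional equation gives $e^{\tilde At}\one=e^t\one-\frac12(e^t-1)\one_{[0,\delta]}+O(\delta)$ in $L^\infty$, uniformly for $t\in[0,T]$.
It follows that
\[
\omega=\lambda(e^{T-\tau}-1)\int_0^\delta\psi+O(\delta),\qquad\ell(\tilde\Sigma)\ge c\delta^{2(1-a)}
\]
for small $\delta$.
Averaging as in Lemma~\ref{lem:lower} transfers this bound to finite networks.
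Since $a$ can be arbitrarily close to $1/p$, the exponent $1/q$ in $\rho_p$ cannot be increased.

\emph{Sampling.}
Let $\psi$ be bounded and nonzero.
The sampled graph is complete, and $\omega=-2\lambda e^{T-\tau}\frac1n\sum_i\psi(\zeta_i)+O(1/n)$.
Hence $\mathbb E\,\ell(\Sigma^{[n]})\ge c/n$ for large $n$.

\emph{Failure of normality.}
Take instead $W\equiv0$ and $x_f=(\frac T2+\frac1{2\lambda})\one$.
Then $\bar u=\one_{[T/2,T]}$ is sparse optimal, with $\theta\equiv-1$.
For $\tilde W\equiv\delta$ we have $\tilde J_0(\bar u)-\tilde J_0(\one_{[0,T/2]})=\delta T^2/4+O(\delta^2)$.
Thus the linear bound in part 1) of Theorem~\ref{thm:upper} is sharp without Assumption~\ref{ass:normal}.

\subsection{Example 3}

Let $N\ge4$ be even, and divide $[0,1]$ into equal intervals $P_1,\dots,P_N$.
Put $W=\sum_i\frac iN\one_{P_i\times P_i}$ and $X=\operatorname{span}\{\one_{P_i}\}$.
On $X$, the operator $A$ has the distinct nonzero eigenvalues $i/N^2$.
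For $w\in X$ let $\vartheta_w(t)=(\one,e^{-At}w)$.
By the Vandermonde determinant, $X$ has a basis $\be_0,\dots,\be_{N-1}$ such that, for $i<N$, the derivative $\vartheta_{\be_l}^{(i)}(0)$ is $1$ if $i=l$ and $0$ otherwise.
Let $X_l=\operatorname{span}\{\be_i:i\ge l\}$, with $X_N=\{0\}$.
From $\vartheta_{Aw}=-\dot\vartheta_w$ we get
\begin{equation}\label{eq:shift}
A\be_0\in X_{N-1},\qquad A\be_l\in-\be_{l-1}+X_{N-1}\quad(1\le l<N).
\end{equation}

Choose vectors $w_j\in-\be_0+\be_{k_j}+X_{k_j+1}$ with odd $k_j<N$.
Put $\tau=T/2$ and $b_j=e^{-A\tau}w_j$, so that $\phi_j(t)=e^{-A(t-\tau)}w_j$.
Define $\bar u$ by~\eqref{eq:ubar} with $\theta_j(t)=\vartheta_{w_j}(t-\tau)$, and set $x_0=0$ and $x_f=L\bar u-\one/(2\lambda)$.
By Lemma~\ref{lem:relax}, $\bar u$ is optimal and has these switching functions.
Fix $T$ so small that $\tau$ is the only contact time of every input.
The contact of input $j$ is then a crossing of order $k_j$ with $\chi_z=1$.

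\emph{The exponent $3/2$.}
Take $N=6$ and
\[
w_1=-\be_0+\be_5,\qquad w_2=-\be_0+\be_3,\qquad w_3=w_2+Aw_1.
\]
By~\eqref{eq:shift}, the orders are $5,3,3$, and the three vectors are linearly independent.
A variation of degree at least $3$ has only $\alpha$-coordinates, so it cannot be null.
The variation whose nonzero coordinates are $\beta_1=\alpha_3=1$ and $\alpha_2=-1$ is null and has degree $2$.
Thus $\nu=2$ and $\gamma=3/2$.

\emph{The exponent $N/(N-1)$.}
For each even $l$ with $4\le l<N$, take inputs of \emph{level} $l$ with the vectors $-\be_0+\be_{l-1}$ and $-\be_0+\be_{l-1}+\be_i$, $l\le i<N$.
Add two inputs of level $N$, both with the vector $-\be_0+\be_{N-1}$.
Then $\kappa=N-1$, so $\gamma\ge N/(N-1)$.
To prove equality, we use the lower levels to cancel the terminal error created by the higher ones.

The function $\Phi(u,y)=H(u)+\lambda\|Lv-y\|_2^2$ is jointly convex.
We claim that, for even $l$ with $0\le l<N$, every small $y\in X_l$ admits a control $u$ that changes only inputs of level at most $l$ and satisfies
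\begin{equation}\label{eq:claim}
\Phi(u,y)\le C\|y\|_2^{\max\{l,2\}}.
\end{equation}
For $l=0$ and $l=2$, take $u=\bar u$.

Let $l$ be even with $4\le l\le N$, and assume the claim for all smaller even values.
Pick two inputs of level $l$, with vectors $w$ and $w'$.
Form $u^0$ from $\bar u$ by adding $\one_{[\tau,\tau+h]}$ to the first and subtracting $\one_{[\tau-h,\tau]}$ from the second.
By (P3) in Appendix~\ref{app:moment}, $u^0\in\U$ and $\Phi(u^0,Lv^0)=H(u^0)=O(h^l)$.
Moreover,
\[
Lv^0=\int_0^h(e^{-At}w-e^{At}w')\,dt=h(w-w')+\sum_{a=1}^{l/2}y_a,\qquad y_a\in X_{l-2a},\quad y_a=O(h^{2a}).
\]
Indeed, the terms in $h^{2a}$ and $h^{2a+1}$ are multiples of $A^{2a-1}(w+w')$ and $A^{2a}(w-w')$.
Both lie in $X_{l-2a}$ by~\eqref{eq:shift}, and all terms of higher order than $h^{l+1}$ can be included in $y_{l/2}\in X_0$.

The induction hypothesis gives controls $u^a$, changing only lower levels, with
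\[
\Phi(u^a,-y_a)=O\big(h^{2a\max\{l-2a,2\}}\big)=O(h^l).
\]
By convexity, the mean $u$ of $u^0,\dots,u^{l/2}$ satisfies
\begin{equation}\label{eq:mean}
\Phi\Big(u,\frac{h(w-w')}{l/2+1}\Big)=O(h^l).
\end{equation}
If $l<N$, the difference $w-w'$ can be any of the vectors $\pm\be_i$ with $i\ge l$.
Every small $y\in X_l$ is a convex combination of the corresponding points in~\eqref{eq:mean} with $h=O(\|y\|_2)$.
This proves~\eqref{eq:claim}.

If $l=N$, then $w=w'$, and~\eqref{eq:mean} says that $G(u)=O(h^N)$.
The first input $j$ of level $N$ has $v_j=\one_{[\tau,\tau+h]}/(N/2+1)$.
Let $g_j=-\theta_j$, and let the other components of $g$ vanish.
Then $g$ has the form~\eqref{eq:g}, and $\langle g,v\rangle\ge ch$.
Lemma~\ref{lem:lower}, with $h$ a small multiple of $s^{1/(N-1)}$, gives $\E(Cs)\ge cs^{N/(N-1)}$.
Hence $\gamma=N/(N-1)$ and $\nu=N-1$.
The lower bound in~\eqref{eq:gamma} is therefore attained for every odd $\nu$, and $\gamma$ can be arbitrarily close to $1$.

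\section{Conclusion}\label{sec:conclusion}

For normal problems, the worst loss of the graphon-based sparse control on nearby networks either vanishes or follows a power law with a rational exponent.
The exponent is $2$ exactly when the cancellation index is one, and otherwise it is at most $3/2$.
With index one and bounded data, the loss is at most quadratic in the cut norm and the $L^1$ data error, and its mean on sampled networks is $O(1/n)$.

Three questions remain.
When $\nu\ge4$, we locate $\gamma$ in $[1+1/\nu,4/3]$ but give no formula for it.
The examples with $\gamma$ near $1$ use more and more inputs, and we do not know how small $\gamma$ can be for a fixed $m\ge2$.
Finally, the constants in the superlinear bounds depend on the limit system, and explicit estimates for them would be useful in design.

\appendices

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

Write $H(u)=\sum_j\int_0^TH_j\,dt$, where $H_j=|u_j|-|\bar u_j|+\theta_jv_j$.
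Let $I_z=[\tau_z-\eta,\tau_z+\eta]\cap[0,T]$.
For all small $\eta$, the intervals belonging to one input are disjoint, and
\[
c|t-\tau_z|^{k_z}\le|\sigma_z(t)|=\big||\theta_{j_z}(t)|-1\big|<1\quad\text{on }I_z,
\]
with $c$ independent of $\eta$.
The following properties hold almost everywhere.
\begin{enumerate}
\item[(P1)] $H_j\ge\big||\theta_j|-1\big|\,|v_j|$.
\item[(P2)] On $I_z$, if $v_{j_z}\sigma_z<0$, then $H_{j_z}\ge|v_{j_z}|$.
\item[(P3)] On $I_z$, the value $v_{j_z}=\sgn\sigma_z$ is admissible and gives $H_{j_z}=|\sigma_z|$.
\end{enumerate}
To check them, we may assume $\theta_j(t)\ge0$ by symmetry.
If $\theta_j>1$, then $\bar u_j=-1$, so $v_j\ge0$ and $H_j\ge(\theta_j-1)v_j$, with equality for $v_j=1$.
If $0\le\theta_j<1$, then $\bar u_j=0$ and $H_j=|v_j|+\theta_jv_j$.
These two cases give all three properties.

Let $w_z$ equal $v_{j_z}$ on $\{t\in I_z:v_{j_z}\sigma_z>0\}$ and zero elsewhere.
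Outside the intervals of input $j$, the function $||\theta_j|-1|$ is bounded below by a positive number depending on $\eta$.
By (P1) and (P2), the part of $v$ left after removing all $w_z$ thus has $L^1$ norm at most $C_\eta H(u)$.

Put $S_{z,l}=\int|t-\tau_z|^l|w_z|\,dt$.
Define $\alpha_z=\int w_z\,dt$ and, at a crossing, $\beta_z=\int(t-\tau_z)w_z\,dt$.
Since $w_z$ has the sign of $\sigma_z$, we have $\chi_z\beta_z=S_{z,1}$ at a crossing and $\chi_z\alpha_z=S_{z,0}$ at any other contact.
In particular $\xi\in\K$.

By Taylor's formula, $\int g_{j_z}w_z\,dt$ differs from the term of $z$ in $\xi[g]$ by at most $\|g\|_{C^2}S_{z,2}\le\eta\|g\|_{C^2}|\beta_z|$ at a crossing.
At any other contact, the difference is at most $\|g\|_{C^2}S_{z,1}\le\eta\|g\|_{C^2}|\alpha_z|$.
This proves~\eqref{eq:m1}.

Since $|w_z|\le2$, splitting the integral at $|t-\tau_z|=a$ gives $S_{z,l}\le4a^{l+1}+a^{l-k}S_{z,k}$ for $0\le l\le k$.
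Taking $a=S_{z,k}^{1/(k+1)}$ when $w_z\ne0$, we obtain
\begin{equation}\label{eq:interp}
S_{z,l}\le5S_{z,k}^{(l+1)/(k+1)}.
\end{equation}
By (P1), $S_{z,k_z}\le CH(u)$.
So~\eqref{eq:interp} with $k=k_z$ and $l=0,1$ proves~\eqref{eq:m2} and the second bound in~\eqref{eq:m3}.
With $k=1$ and $l=0$, it gives $\|w_z\|_1\le5|\beta_z|^{1/2}$ at a crossing.
At any other contact, $\|w_z\|_1=|\alpha_z|\le(2T|\alpha_z|)^{1/2}$.
This proves the first bound in~\eqref{eq:m3}.

\section{Proof of Lemma~\ref{lem:realize}}\label{app:realize}

For each contact, we set $v^h_{j_z}=\sgn\sigma_z$ on a short interval containing $\tau_z$, and we let $v^h$ vanish elsewhere.
By (P3), the control $u^h$ is admissible, and $H(u^h)$ is the sum of the integrals of $|\sigma_z|$ over these intervals.
We now specify the intervals, omitting the subscript $z$.

If $\beta=0$, take an interval of length $h|\alpha|$ with endpoint $\tau$, on a side where $\sigma$ has the sign of $\alpha$.
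When $\alpha\ne0$, such a side exists because either the contact is a crossing or $\chi\alpha>0$.
This interval contributes $h\alpha g_j(\tau)+O(h^2\|g\|_{C^1})$ to $\langle g,v^h\rangle$.
It contributes $O(h^{k+1})$ to $H(u^h)$, and nothing if $\alpha=0$.

If $\beta\ne0$, the contact is a crossing and $\chi\beta>0$.
Take $[\tau-a_-,\tau+a_+]$ with $a_\pm=\sqrt{h|\beta|}\pm h\chi\alpha/2$.
On this interval, the moments of $v^h_j$ about $\tau$ of orders $0$, $1$, and $2$ are
\[
\chi(a_+-a_-)=h\alpha,\qquad\frac\chi2(a_+^2+a_-^2)=h\beta+O(h^2),\qquad\frac\chi3(a_+^3-a_-^3)=O(h^2).
\]
The absolute moment of order $3$ is also $O(h^2)$.
By Taylor's formula, the contribution to $\langle g,v^h\rangle$ is $h(\alpha g_j(\tau)+\beta\dot g_j(\tau))+O(h^2\|g\|_{C^3})$.
The contribution to $H(u^h)$ is $O(h^{(k+1)/2})$.

In both cases, the exponent in the contribution to $H(u^h)$ is one more than the degree of a nonzero coordinate of $\xi$.
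Summing over the contacts proves the first and third assertions.
The second follows from the first by taking $g_j=(y,\phi_j)$ for all unit vectors $y$.

\end{document}
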